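# When can an expectile model for a time series overfit its tail probability?

Claude

*Autonomous unpublished manuscript*

## Abstract

An expectile regression is turned into a Value at Risk (VaR) by counting the returns that fall below the fitted values. This paper asks whether that count can be trusted when the $T$ observations are serially dependent and the model is arbitrarily large. We study asymmetric least squares with a strongly convex penalty, however weak, and any number of regressors built from the covariates.

Suppose that the series is stationary and ergodic, that the covariates share finite mutual information with the past, and that returns have a finite mean and a conditional density satisfying a logarithmic moment condition. We prove that the gap between the in-sample and out-of-sample tail probabilities vanishes almost surely. No mixing, stability or correct specification is required. Exact lagged returns may enter through a compact family of functions, and this component and all tuning parameters may be selected from $e^{o(T)}$ candidates. For hidden Markov data with finite $\chi^2$-dependence and maximal correlation below one, a model without a lag component has an expected gap of $O(\sqrt{\log T/T})$, with an explicit constant that depends only on the latent chain.

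Conversely, if two exact lags may enter without restriction, a ridge fit can have a gap that does not vanish, even for independent returns. For exogenous ergodic Markov covariates without immediate repeats, overfitting is impossible if and only if the transition law has a density with respect to the stationary law.

**Key words:** asymmetric least squares, ergodicity, expected shortfall, expectile, mutual information, overfitting, value at risk, varying-coefficient model

## 1 Introduction

A Value at Risk (VaR) forecast is useful only if one knows how often it will be exceeded. The asymmetric least squares (ALS) estimator of Newey and Powell (1987) gives forecasts that respond to the size of losses, but its asymmetry parameter $\theta$ is not a probability. Efron (1991) supplied the missing probability by counting the observations below the fitted surface. Taylor (2008) used this count to estimate VaR and expected shortfall (ES). Kuan et al. (2009) proposed to fix $\theta$ and read the tail probability from the data.

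Xie et al. (2014) enlarged these models by admitting exogenous risk factors and coefficients that vary nonparametrically. They proved consistency and asymptotic normality for $\alpha$-mixing series, a fixed number of factors and a suitable bandwidth. In their exchange rate study they reported the tail probabilities $\tau_{in}$ and $\tau_{out}$ inside and outside the estimation sample, and compared models by the gap between the two. Their comparison raises a basic question. How much flexibility can be added before $\tau_{in}$ stops being an estimate of $\tau_{out}$?

The available answers restrict the model or the algorithm. Uniform laws of large numbers cover dependent data, but require a class of small complexity (Yu, 1994; Adams and Nobel, 2010). For quantile regression some restriction is unavoidable, since its coverage is biased once the dimension is proportional to the sample size (Bai et al., 2021). For independent data, Gibbs and Candès (2025) and Gibbs et al. (2025) obtain valid coverage in that proportional regime, the latter by relating leave-one-out coverage to the signs of dual variables. Steinberger and Leeb (2023) work with stable algorithms. Campi and Garatti (2023) give dimension-free, two-sided bounds for compression schemes, again for independent data. An ALS fit generally depends on every observation, so it has no useful compression. We know of no earlier guarantee for dependent data that dispenses with both complexity and stability conditions.

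We show that, for ALS, the answer is governed by the dependence in the data. Theorem 1 proves strong consistency of $\tau_{in}$ for ergodic series whose covariates carry finite information about the past, under a mild density condition on returns. The part of the model built from those covariates may have any size. Only the exact-lag component and the number of tuning choices are restricted. Theorem 2 gives a finite-sample bound under conditional independence, in which an effective number of regimes takes the place of the model dimension. Its dependence on that number is sharp up to a logarithm. Theorem 3 shows that a singular relation between distinct covariate values at two dates permits overfitting, however fast the series mixes. Theorems 2 and 3 together yield a necessary and sufficient condition for exogenous Markov covariates.

The proofs start from an exact identity for Poisson samples, obtained by fitting the two halves of the ALS loss to two independent samples. The underlying uniqueness argument is related to the unique sink property of linear complementarity problems (Stickney and Watson, 1978; Szabó and Welzl, 2001), and the identity has the form of the Girsanov identities of Privault (2012). The main task is then to reach time series. We use the fact that an ALS fit ignores the order of its observations, and that an unordered time series can be much closer to a Poisson sample than the ordered one. One of our two comparisons adapts the permanent method of Han and Niles-Weed (2024). The other combines quantization with a supermartingale.

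Section 2 defines the estimators and their tail probabilities. Section 3 states the results, and Section 4 works through examples. The Appendix contains the assumptions and proofs.

## 2 Model Specification and Estimation

### 2.1 Model Framework and Penalized ALS Estimation

Let $Z_t=(X_t,Y_t)$, where $Y_t$ is a return and $X_t$ collects the risk factors and any effect modifier. The covariate takes values in a standard Borel space $\mathcal X$, so infinitely many factors are allowed. Write

$$Q_\theta(e)=|\theta-I(e<0)|\,e^2 .$$

A *rule* consists of the following nonrandom objects:

- a level $\theta\in(0,1)$;
- a measurable map $\phi$ from $\mathcal X$ to a separable Hilbert space;
- a measurable offset $o(x)$ and a measurable weight $w(x)\ge0$;
- a proper, lower semicontinuous, strongly convex penalty $R$.

For a finite collection $S$ of points $(x,y)$, with repetitions allowed, the rule computes

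$$\beta_S=\arg\min_\beta\ \sum_{(x,y)\in S}w(x)\,Q_\theta\{y-o(x)-\langle\phi(x),\beta\rangle\}+R(\beta). \tag{2.1}$$

The minimizer is unique and is a measurable function of the data. The forecast and its exceedance set are

$$\nu_S(x)=o(x)+\langle\phi(x),\beta_S\rangle,\qquad A_S=\{(x,y):y<\nu_S(x)\}. \tag{2.2}$$

A varying-coefficient model results when $\phi$ consists of products of risk factors with basis functions of the effect modifier. Penalized splines (Schnabel and Eilers, 2009), kernel ridge regression and convex shape constraints also fit this framework, after adding an arbitrarily small ridge term where necessary. Neither the dimension of $\phi$ nor the modulus of convexity of $R$ enters any bound below. Remarks 1 and 2 treat unpenalized and local linear fits.

### 2.2 Lagged Returns and Tuning Parameters

Exact lags enter through a separate *lag component*

$$\ell_t(b)=\ell(b;X_t,Z_{t-1},Z_{t-2},\ldots),\qquad b\in\mathcal B,$$

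where $\mathcal B$ is a compact metric space. An example is the functional-coefficient autoregression

$$\ell_t(b)=\sum_{j=1}^p b_j(U_t)\,Y_{t-j}.$$

Here $U_t$ is any real function of $X_t$ and the past, and the $b_j$ have a common bound and a common Lipschitz constant. This family is compact under locally uniform convergence.

A *candidate* is a value of $b$ together with a rule. The rule is applied to $S=\{(X_t,Y_t-\ell_t(b)):1\le t\le T\}$, and the fitted values are

$$\widehat\nu_t=\ell_t(b)+\nu_S(X_t).$$

Our bounds hold simultaneously over a finite list of candidates, so any method may be used to select one from the data. The list in Theorem 1 may have $e^{o(T)}$ members. Thus $\theta$, a bandwidth and a fixed number of lag coefficients may each be recorded to $\sqrt T$ decimal places within a bounded range. If $b$ and $\beta$ are estimated jointly, one rounds $b$ and refits $\beta$. The vector $\beta$ is never discretized.

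### 2.3 In-Sample and Out-of-Sample VaR and ES

Let $(Z_t^*)$ be an independent copy of the series. Let $\widehat\nu^*$ be the forecast of $Y_0^*$ made with the fitted coefficients, and let $E^*$ and $P^*$ refer to this copy with the data held fixed. Define

$$\tau_{in}=\frac1T\sum_{t=1}^TI(Y_t<\widehat\nu_t),\qquad \tau_{out}=P^*(Y_0^*<\widehat\nu^*),$$

$$ES_{in}=\frac{1}{T\tau_{in}}\sum_{t=1}^TY_tI(Y_t<\widehat\nu_t),\qquad ES_{out}=E^*(Y_0^*\mid Y_0^*<\widehat\nu^*).$$

For a measurable test function $g$ with $|g|\le1$, put

$$\Delta_T=\frac1T\sum_{t=1}^Tg(Z_t)I(Y_t<\widehat\nu_t)-E^*\{g(Z_0^*)I(Y_0^*<\widehat\nu^*)\}. \tag{2.3}$$

The choice $g=1$ gives $\tau_{in}-\tau_{out}$. The indicator of a set of covariate values restricts attention to a particular market state. These are statements about average coverage. They do not assert that the forecast is the true conditional quantile at each $x$.

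Throughout, $\mathcal M_T$ is a nonrandom list of $M_T$ entries, each consisting of a candidate and a test function.

## 3 Asymptotic Properties and Finite-Sample Bounds

### 3.1 Consistency

**Theorem 1** (*Consistency*) *Suppose that conditions (A.1)–(A.4) in the Appendix hold. In brief, the series is stationary and ergodic, $X_0$ has finite mutual information with the past, $Y_0$ has a finite mean and a conditional density with a logarithmic moment, and the lag component is continuous with an integrable envelope. Suppose that $\log M_T=o(T)$ and that all test functions are Lipschitz in $y$ with one common constant. Then*

$$\max_{\mathcal M_T}|\Delta_T|\longrightarrow0\quad\text{almost surely.}$$

The rules may change arbitrarily with $T$. The fitted functions need not converge, and they may come arbitrarily close to interpolating the data.

**Corollary 1** *Under (A.1)–(A.4), select a candidate in any way from a nonrandom list of size $e^{o(T)}$. Then $\tau_{in}-\tau_{out}\to0$ almost surely. On the event $\liminf\tau_{in}>0$, we also have $ES_{in}-ES_{out}\to0$ almost surely.*

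In particular, whenever Efron's calibration of $\theta$ over such a list achieves $\tau_{in}\to\tau$, the resulting VaR has limiting out-of-sample tail probability $\tau$.

### 3.2 Finite-Sample Bounds

In the rest of Section 3 the theorems and corollaries have no lag component. Condition (A.5) divides the dates into classes $I_1,\ldots,I_d$. The observations in $I_r$ are independent given a $\sigma$-field $\mathcal G_r$ that contains all the other observations. For a Markov chain, the odd and the even dates form two such classes.

For $t\in I_r$, let $P_t$ be the law of $Z_t$ given $\mathcal G_r$. Define

$$\mu_r=\sum_{t\in I_r}P_t,\qquad \bar P=\frac1T\sum_{t=1}^TP_t,\qquad m=\sum_{r=1}^d\sum_{t\in I_r}E\int\frac{dP_t}{d\mu_r}\,dP_t . \tag{3.1}$$

We call $m$ the *effective number of regimes*. If $d=1$ and the $P_t$ take $k$ mutually singular values, then $m=k$. In general, imagine guessing the date of each observation within its class by drawing from the posterior distribution given its value and $\mathcal G_r$. Then $m$ is the expected number of correct guesses.

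We write $\|\cdot\|_1$ for the total variation norm, normalized as the $L^1$ distance between densities.

**Theorem 2** (*Finite-Sample Bound*) *Suppose that (A.5) holds and there is no lag component. Let the out-of-sample observation have any fixed law $P$. Then*

$$E\max_{\mathcal M_T}|\Delta_T|\le 2\left\{\frac{m\log(e+eT/m)+2d\log(2M_T)}{T}\right\}^{1/2}+E\|\bar P-P\|_1 . \tag{3.2}$$

Stationarity is not required here. Example 3 shows that the order $\sqrt{m/T}$ cannot be improved.

Consider next the hidden Markov setting (A.6), with latent chain $(W_t)$. Let $\rho$ be the maximal correlation between $W_0$ and $W_1$. Let $\chi$ be the $\chi^2$-divergence of the joint law of $W_0$ and $(W_{-1},W_1)$ from the product of their two laws.

**Corollary 2** *Suppose that (A.6) holds with $\chi<\infty$ and $\rho<1$, and that there is no lag component. Put $\kappa=(1+\chi)/(1-\rho)$. Then, for $T\ge2$,*

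$$E\max_{\mathcal M_T}|\Delta_T|\le 11\left\{\frac{\kappa\log(eT)+\log(2M_T)}{T}\right\}^{1/2}. \tag{3.3}$$

### 3.3 A Necessary Condition

Let $P_X$ denote the law of $X_0$.

**Theorem 3** (*Overfitting*) *Let $(Z_t)$ be strictly stationary. Suppose that for some $k\ge1$ there is a measurable set $G\subset\{(x,x'):x\ne x'\}$ such that*

$$(P_X\otimes P_X)(G)=0,\qquad P\{(X_0,X_k)\in G\}>0 .$$

*Then for every $\theta$ there is a sequence of finite-dimensional rules, with offsets, unit weights and ridge penalties, for which*

$$E\tau_{out}\to0\quad\text{and}\quad\liminf_{T\to\infty}E\tau_{in}>0 .$$

For instance, let the returns be independent with a common continuous distribution, and put $X_t=(Y_{t-1},Y_{t-2})$. Consecutive covariates share a coordinate, so Theorem 3 applies, although the series is 2-dependent. Hence no mixing rate can replace the information condition in Theorem 1, and exact lags cannot be given the freedom allowed to the other covariates.

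**Corollary 3** (*Characterization*) *Let $(X_t)$ be a stationary ergodic Markov chain with $P(X_0=X_1)=0$. Given this chain, let the $Y_t$ be independent, with the law of $Y_t$ a fixed function of $X_t$. Then*

$$\sup_{\text{rules}}E|\tau_{in}-\tau_{out}|\longrightarrow0$$

*if and only if the law of $(X_0,X_1)$ is absolutely continuous with respect to $P_X\otimes P_X$.*

**Remark 1:** Suppose that $R$ is proper, lower semicontinuous and merely convex, for example zero or a lasso penalty. Assume that (2.1) has a solution, and take the one of least norm. Let $\zeta$ be the in-sample fraction of exactly zero residuals plus the out-of-sample probability of a zero residual. Theorems 1 and 2 then hold with $(|\Delta_T|-\zeta)_+$ in place of $|\Delta_T|$.

To see this, add $\epsilon\|\beta\|^2$ to $R$. As $\epsilon\downarrow0$, the minimizer converges to the solution of least norm, so every nonzero residual eventually has its limiting sign. Thus $\limsup_{\epsilon\downarrow0}|\Delta_T-\Delta_T^\epsilon|\le\zeta$. Fatou's lemma extends Theorem 2. For Theorem 1, choose $\epsilon_T$ so that $|\Delta_T-\Delta_T^{\epsilon_T}|\le\zeta+1/T$ throughout the list with probability at least $1-T^{-2}$.

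**Remark 2:** Xie et al. (2014) compute local linear fits on a grid of values of the effect modifier. Suppose that the local regressors and the modifier are functions of $X_t$, that the grid is nonrandom, and that each forecast uses the nearest grid point. Attach to each grid point an interval containing its kernel window and the points it serves.

If at most $d_0$ of these intervals overlap at any point, they split into $d_0$ families of disjoint intervals. The fits in one family form a single problem (2.1), with kernel weights $w$. The discrepancy (2.3) is then a sum of $d_0$ discrepancies, each with $g$ restricted to the region served by one family. With a small ridge term, or through Remark 1, Theorem 1 applies when $d_0$ is bounded. The bounds (3.2) and (3.3) apply after multiplying both $M_T$ and the right-hand side by $d_0$. No further condition on the bandwidth is needed.

## 4 Examples

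**Example 1.** *Conditional heteroskedasticity and long memory.* Let $(X_t)$ be a stationary Gaussian vector process with a spectral density and a nonsingular one-step prediction covariance $\Sigma$. Let

$$Y_t=a_t+\sigma_t\varepsilon_t .$$

The $\varepsilon_t$ are i.i.d., have a bounded density, and are independent of $(X_t)$. The quantities $a_t$ and $\sigma_t\ge\sigma_{\min}>0$ are fixed functions of $X_t$ and the past. Suppose that $Y_t$ is a stationary causal solution with a finite mean.

The mutual information between $X_0$ and the past is then $\frac12\log\{\det\mathrm{Var}(X_0)/\det\Sigma\}$, and (A.1)–(A.3) hold. This includes GARCH volatility, infinite variance and long-memory factors. One may append to $X_t$ any finite-valued function of the past, such as a threshold regime. Doing so raises the information by at most the logarithm of the number of values.

**Example 2.** *A latent factor and a large cross-section.* Let $W_t$ be a stationary Gaussian AR(1) process with coefficient $a$, representing log volatility. Given $(W_t)$, let the $Z_t$ be independent, each with a law determined by $W_t$. The dimension of $Z_t$ and the form of this law are arbitrary and may change with $T$.

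Here $\rho=|a|$. The squared multiple correlation of $W_0$ with its two neighbors is $2a^2/(1+a^2)$, so $1+\chi=(1+a^2)/(1-a^2)$. Thus (3.3) holds with

$$\kappa=\frac{1+a^2}{(1-a^2)(1-|a|)} .$$

**Example 3.** *Sharpness of Theorem 2.* Let $T=mk$, $Y_t=0$ and $X_t=(c_t,B_t)$. The nonrandom label $c_t$ takes each of the values $1,\ldots,m$ exactly $k$ times, and the $B_t$ are independent fair coins. Then (A.5) holds with $d=1$, and (3.1) equals $m$. Take $P=\bar P$.

At $(c,0)$ use the forecast $\beta_c-1$ with weight one. At $(c,1)$ use $\frac12-\beta_c$ with weight zero. Let $R(\beta)=\theta k\|\beta\|^2/2$. If $N_c$ observations have covariate $(c,0)$, then $\widehat\beta_c=N_c/(N_c+k/2)$. Exceedances occur exactly at those $(c,1)$ for which $N_c<k/2$. Khintchine's inequality gives

$$E(\tau_{in}-\tau_{out})=\frac1T\sum_{c=1}^mE(k/2-N_c)_+\ge\sqrt{\frac{m}{32\,T}} .$$

We do not know whether the logarithm in (3.2) is necessary.

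## Appendix: Assumptions and proofs of technical results

**Assumptions.** Write $\mathcal F_t=\sigma(Z_s:s\le t)$, and let $\mathcal I$ denote mutual information.

(A.1) The process $(Z_t)_{t\in\mathbb Z}$ is strictly stationary and ergodic.

(A.2) $\mathcal I(X_0;\mathcal F_{-1})<\infty$.

(A.3) $E|Y_0|<\infty$. Given $X_t$ and $\mathcal F_{t-1}$, the return $Y_t$ has a Lebesgue density $f_t$, and $E\log^+f_0(Y_0)<\infty$.

(A.4) The space $\mathcal B$ is compact and metric. The function $\ell$ is measurable and is continuous in $b$, and $E\sup_b|\ell_0(b)|<\infty$.

(A.5) There are a nonrandom partition of $\{1,\ldots,T\}$ into nonempty sets $I_1,\ldots,I_d$ and $\sigma$-fields $\mathcal G_1,\ldots,\mathcal G_d$ with the following property. The $Z_t$ with $t\notin I_r$ are $\mathcal G_r$-measurable, and those with $t\in I_r$ are independent given $\mathcal G_r$.

(A.6) The process $(W_t)_{t\in\mathbb Z}$ is a stationary Markov chain on a standard Borel space. Given this chain, the $Z_t$ are independent, and the law of $Z_t$ is a fixed function of $W_t$.

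Conditions (A.1)–(A.4) are used only for Theorem 1 and Corollary 1.

We write $KL$ for relative entropy and use its standard properties (Gray, 2011): convexity, the chain rule, Pinsker's inequality $\|P-P'\|_1^2\le2KL(P\|P')$, and the variational formula

$$KL(P\|P')=\sup_{u\ \text{bounded}}\Big\{\int u\,dP-\log\int e^u\,dP'\Big\}.$$

We also use the fact that $\mathcal I(X;\mathcal F)$ is the supremum of $\mathcal I(C;\mathcal F)$ over finite-valued functions $C$ of $X$.

For a rule, a test function $g$ and a finite measure $\mu$, put

$$D(S;\mu)=\sum_{z\in S}g(z)I(z\in A_S)-\int_{A_S}g\,d\mu .$$

**Lemma A.1** *Let $S$ be a Poisson process whose intensity $\mu$ has total mass $n<\infty$. For every rule and every bounded measurable $u$,*

$$E\exp\Big\{\sum_{z\in S}u(z)I(z\in A_S)-\int_{A_S}(e^u-1)\,d\mu\Big\}=1 . \tag{5.1}$$

*Consequently, for $|\lambda|\le1$ and $0<a\le2$,*

$$Ee^{\lambda D(S;\mu)}\le e^{n\lambda^2},\qquad P\{|D(S;\mu)|>an\}\le2e^{-a^2n/4}. \tag{5.2}$$

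**Proof of Lemma A.1:** Fix two finite collections $S^-$ and $S^+$. Call a pair of subcollections $J^-\subset S^-$, $J^+\subset S^+$ *consistent* if, with $J$ their pooled collection,

$$J^-=S^-\cap A_J,\qquad J^+=S^+\setminus A_J .$$

We first show that exactly one pair is consistent.

For $z=(x,y)$ write $e_z(\beta)=y-o(x)-\langle\phi(x),\beta\rangle$, and define

$$F(\beta)=(1-\theta)\sum_{z\in S^-}w(x)\min\{e_z(\beta),0\}^2+\theta\sum_{z\in S^+}w(x)\max\{e_z(\beta),0\}^2+R(\beta).$$

Each $\beta$ selects a pair: the points of $S^-$ with $e_z(\beta)<0$, and the points of $S^+$ with $e_z(\beta)\ge0$. Let $J(\beta)$ be their pooled collection.

At $\beta$, the loss part of $F$ has the same gradient as the loss part of (2.1) for $J(\beta)$. In either problem, $\beta$ is optimal exactly when minus this gradient belongs to $\partial R(\beta)$. Hence $\beta$ minimizes $F$ if and only if $\beta=\beta_{J(\beta)}$. A pair is consistent if and only if it is selected by such a $\beta$. Since $F$ has exactly one minimizer, the claim follows. This step uses the differentiability of $Q_\theta$ at zero, which the quantile loss lacks.

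Now let $S^-$ and $S^+$ be independent Poisson processes with intensities $e^u\mu$ and $\mu$. The multivariate Mecke formula (Last and Penrose, 2018, Chapter 4) states that, for a Poisson process $S'$ of finite intensity $\mu'$ and measurable $H\ge0$,

$$E\sum_{J\subset S'}H(J,S'\setminus J)=\sum_{k\ge0}\frac1{k!}\int EH(\{z_1,\ldots,z_k\},S')\,d\mu'^{\,k}.$$

Apply it to both processes to compute the expected number of consistent pairs, which is one. Consistency requires that the remaining points of $S^-$ avoid $A_J$ and that those of $S^+$ avoid $A_J^c$. Writing $J=\{z_1,\ldots,z_{k+l}\}$, we obtain

$$1=\sum_{k,l\ge0}\frac1{k!\,l!}\int\prod_{i\le k}e^{u(z_i)}I(z_i\in A_J)\prod_{i>k}I(z_i\notin A_J)\,\exp\Big\{-\int_{A_J}e^u d\mu-\mu(A_J^c)\Big\}d\mu^{k+l}.$$

The set $A_J$ is symmetric in the points. Collecting the terms with $k+l=j$ therefore gives

$$1=\sum_{j\ge0}\frac{e^{-n}}{j!}\int\exp\Big\{\sum_{i\le j}u(z_i)I(z_i\in A_J)-\int_{A_J}(e^u-1)d\mu\Big\}d\mu^j,$$

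which is (5.1).

For the first part of (5.2), take $u=\lambda g$ and use $e^v-1-v\le v^2$ for $|v|\le1$. The second part follows from Markov's inequality with $\lambda=\pm a/2$. $\square$

**Lemma A.2** *Let $V_1,\ldots,V_n$ be independent with laws $P_1,\ldots,P_n$. Put $\mu=\sum_tP_t$ and $v=\sum_t\int(dP_t/d\mu)\,dP_t$. The law of the unordered collection $\{V_1,\ldots,V_n\}$ has a density $\Lambda$ with respect to the Poisson law of intensity $\mu$. Under that Poisson law,*

$$\log E\Lambda^2\le\psi(n,v):=v\log(e+en/v).$$

**Proof of Lemma A.2:** The reduction to a permanent and its Gaussian representation follow Han and Niles-Weed (2024). Let $a_t=dP_t/d\mu$. On collections of size $n$,

$$\Lambda(z_1,\ldots,z_n)=e^n\sum_{\sigma}\prod_{i=1}^na_{\sigma(i)}(z_i),$$

where $\sigma$ ranges over permutations. On all other collections $\Lambda=0$. Expanding the square gives

$$E\Lambda^2=e^n\operatorname{per}(\Omega),\qquad \Omega_{st}=\int a_sa_t\,d\mu .$$

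The matrix $\Omega$ is positive semidefinite and doubly stochastic. Its eigenvalues $\lambda_j$ therefore lie in $[0,1]$, and their sum is $v$.

Let $\xi$ be a circular complex Gaussian vector with covariance $\Omega$. Wick's formula gives $\operatorname{per}(\Omega)=E\prod_t|\xi_t|^2$. For $0<s<1$ and $x\ge0$ we have $ex\le s^{-1}e^{sx}$. Also $1-s\lambda_j\ge(1-s)^{\lambda_j}$. Hence

$$e^n\operatorname{per}(\Omega)\le s^{-n}Ee^{s\|\xi\|^2}=s^{-n}\prod_j(1-s\lambda_j)^{-1}\le s^{-n}(1-s)^{-v}.$$

Take $s=n/(n+v)$ and use $n\log(1+v/n)\le v$. $\square$

**Lemma A.3** *Let $\mathcal F_0\subset\mathcal H_1\subset\mathcal F_1\subset\cdots\subset\mathcal H_T\subset\mathcal F_T$ be $\sigma$-fields, and let $\Pi_1,\ldots,\Pi_k$ be probability laws. Suppose that $C_t\in\{1,\ldots,k\}$ is $\mathcal H_t$-measurable and $V_t$ is $\mathcal F_t$-measurable. Suppose that, given $\mathcal H_t$, the variable $V_t$ has a density with respect to $\Pi_{C_t}$, whose value at $V_t$ is $\Lambda_t$.*

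*Let $N(t)$ be the vector of counts of $C_1,\ldots,C_t$. For a fixed count vector $N$ with total $T$, let $\Pi^N$ be the law of the collection formed by $N_c$ independent draws from each $\Pi_c$. Then, for every measurable set $\mathcal E$ of collections and every real $x$,*

$$P\Big(\{V_1,\ldots,V_T\}\in\mathcal E,\ N(T)=N,\ \prod_{t\le T}\Lambda_t\le e^x\Big)\le e^x\,\Pi^N(\mathcal E).$$

**Proof of Lemma A.3:** If $N(t)\le N$ coordinatewise, complete $\{V_1,\ldots,V_t\}$ by making $N_c-N_c(t)$ fresh draws from each $\Pi_c$. Let $\pi_t$ be the probability, over these draws, that the completed collection lies in $\mathcal E$. If $N(t)\not\le N$, set $\pi_t=0$.

The vector $N(t)$ is $\mathcal H_t$-measurable, and $\Lambda_t>0$ almost surely. On $\{N(t)\le N\}$, integrating $\pi_t$ over $V_t$ against $\Pi_{C_t}$ gives $\pi_{t-1}$, because the order of the points is immaterial. Thus

$$E(\pi_t/\Lambda_t\mid\mathcal H_t)\le\pi_{t-1},$$

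and the same inequality is trivial off that event.

It follows that $\pi_t/\prod_{s\le t}\Lambda_s$ is a nonnegative supermartingale starting at $\Pi^N(\mathcal E)$. On the event in the lemma, its final value is at least $e^{-x}$. Markov's inequality completes the proof. $\square$

**Proof of Theorem 1:** Fix $0<\epsilon<1/10$. The auxiliary variables below are defined at time zero and extended to other times by the shift. They do not depend on $T$ or on the rules.

*Step 1: A finite family of return densities.* Let $\gamma_1(y)=e^{-|y|}/2$. By (A.3),

$$E\,KL(f_0\|\gamma_1)\le E\log^+f_0(Y_0)+E|Y_0|+\log2<\infty .$$

Enumerate as $\gamma_1,\gamma_2,\ldots$ the densities proportional to $e^u\gamma_1$, where $u$ is continuous, piecewise linear and compactly supported, with finitely many rational knots and rational values at the knots. For such a density,

$$KL(f_0\|\gamma_j)=KL(f_0\|\gamma_1)-\Big\{\int uf_0-\log\int e^u\gamma_1\Big\}.$$

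Every bounded measurable function is an almost everywhere limit of a uniformly bounded sequence of these $u$. The variational formula therefore gives $\inf_jKL(f_0\|\gamma_j)=0$ almost surely.

By dominated convergence, there are a finite $J$ and a $\sigma(X_0,\mathcal F_{-1})$-measurable index $j_0\le J$ such that

$$E\log\{f_0(Y_0)/\gamma_{j_0}(Y_0)\}\le\epsilon . \tag{5.3}$$

Let $L\ge1$ be a common Lipschitz constant of $\log\gamma_1,\ldots,\log\gamma_J$.

*Step 2: Quantizing the lag component.* By (A.4) and dominated convergence, the expected modulus of continuity of $b\mapsto\ell_0(b)$ tends to zero. Choose a sufficiently fine finite net of $\mathcal B$, and approximate $\ell_0$ at the net points by simple functions. This gives finitely many finite-valued, $\sigma(X_0,\mathcal F_{-1})$-measurable variables $v_{0,i}$ and a nonrandom map $b\mapsto i(b)$ such that

$$\delta_0(b)=\ell_0(b)-v_{0,i(b)},\qquad \bar\delta_0=\sup_b|\delta_0(b)|,\qquad E\bar\delta_0\le\epsilon/L . \tag{5.4}$$

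Put

$$X_t'=(X_t,j_t,(v_{t,i})_i),\qquad V_t^b=(X_t',Y_t-\delta_t(b)).$$

A candidate with lag parameter $b$ has the same coefficients and residuals as a rule applied to $S^b=\{V_1^b,\ldots,V_T^b\}$. That rule simply adds the coordinate $v_{t,i(b)}$ of $X_t'$ to the offset. We extend each test function to the enlarged space by ignoring the new coordinates.

*Step 3: Quantizing the dependence.* Only finite-valued variables have been appended to $X_0$, so (A.2) gives $\mathcal I(X_0';\mathcal F_{-1})<\infty$. By the chain rule, there is a function $C_0\in\{1,\ldots,k\}$ of $X_0'$, taking each value with positive probability, such that

$$\mathcal I(X_0';\mathcal F_{-1}\mid C_0)\le\epsilon .$$

Set $\mathcal H_t=\sigma(C_t,\mathcal F_{t-1})$. The law of $X_t'$ given $\mathcal H_t$ then has a density $\omega_t$ with respect to its law given $C_t$ alone, and $E\log\omega_0(X_0')\le\epsilon$.

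Define $\Pi_c$ as follows. Draw $x'$ from the law of $X_0'$ given $C_0=c$, and then draw $y$ from $\gamma_j$, where $j$ is the index recorded in $x'$.

The shift $\delta_t(b)$ is determined by $X_t$ and $\mathcal F_{t-1}$. Hence $V_t^b$ satisfies the conditions of Lemma A.3, with

$$\Lambda_t^b=\omega_t(X_t')\,\frac{f_t(Y_t)}{\gamma_{j_t}(Y_t-\delta_t(b))}.$$

For every $b$,

$$\log\Lambda_t^b\le\eta_t:=\log\omega_t(X_t')+\log\frac{f_t(Y_t)}{\gamma_{j_t}(Y_t)}+L\bar\delta_t .$$

The negative part of a log-likelihood ratio is integrable under the numerator law. Thus $(\eta_t)$ is stationary, ergodic and integrable, and its mean is at most $3\epsilon$. Almost surely, the event

$$\mathcal A_T=\Big\{\sum_{t\le T}\eta_t\le4\epsilon T\Big\}$$

occurs for all large $T$. This single event serves every candidate.

*Step 4: Comparison with a Poisson sample.* For a count vector $N$ with total $T$, put $\mu_N=\sum_cN_c\Pi_c$. A Poisson process of intensity $\mu_N$ is a superposition of independent processes of intensities $N_c\Pi_c$. By Stirling's inequality, these have exactly $N_1,\ldots,N_k$ points with probability at least $(e\sqrt T)^{-k}$. Conditionally on that event, their superposition has law $\Pi^N$.

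Apply (5.2) with $a=5\sqrt\epsilon$, and then Lemma A.3. For each entry of the list,

$$P\big\{\mathcal A_T,\ N(T)=N,\ |D(S^b;\mu_N)|>5\sqrt\epsilon\,T\big\}\le2(e\sqrt T)^k\,e^{4\epsilon T-25\epsilon T/4}.$$

There are at most $(T+1)^k$ count vectors and $e^{o(T)}$ entries, so the union bound is summable in $T$. By the Borel–Cantelli lemma, almost surely for all large $T$,

$$\max_{\mathcal M_T}T^{-1}|D(S^b;\mu_{N(T)})|\le5\sqrt\epsilon . \tag{5.5}$$

*Step 5: Returning to the stationary law.* By the ergodic theorem, $\mu_{N(T)}/T$ converges almost surely in total variation to $\Pi=\sum_cP(C_0=c)\Pi_c$.

Let $P^b$ be the law of $V_0^b$. It has the same $X'$-marginal as $\Pi$. Convexity of relative entropy, (5.3) and (5.4) give

$$KL(P^b\|\Pi)\le E\log\frac{f_0(Y_0)}{\gamma_{j_0}(Y_0-\delta_0(b))}\le2\epsilon .$$

Thus $\|P^b-\Pi\|_1\le2\sqrt\epsilon$ for every $b$.

Finally, $T^{-1}D(S^b;TP^b)$ involves the same exceedance events as $\Delta_T$. The two differ only because the former evaluates $g$ at $Y-\delta(b)$ instead of $Y$. If $L_g$ is the common Lipschitz constant of the test functions, they differ by at most $L_g(T^{-1}\sum_t\bar\delta_t+E\bar\delta_0)$.

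Combining these bounds with (5.5), we obtain

$$\limsup_{T\to\infty}\max_{\mathcal M_T}|\Delta_T|\le7\sqrt\epsilon+2L_g\epsilon\quad\text{almost surely.}$$

Let $\epsilon$ tend to zero along a sequence. $\square$

**Proof of Corollary 1:** The first assertion is Theorem 1 with $g=1$.

For the second, take $g_B(y)=\max\{-1,\min(1,y/B)\}$, so that $|y-Bg_B(y)|\le|y|I(|y|>B)$. By Theorem 1 and the ergodic theorem, almost surely,

$$\limsup_{T\to\infty}\Big|\frac1T\sum_tY_tI(Y_t<\widehat\nu_t)-E^*\{Y_0^*I(Y_0^*<\widehat\nu^*)\}\Big|\le2E\{|Y_0|I(|Y_0|>B)\}.$$

Let $B\to\infty$ through the integers. The numerators of $ES_{in}$ and $ES_{out}$ are bounded in $T$, and their difference vanishes. On the stated event, the denominators are eventually bounded away from zero, and their difference also vanishes. $\square$

**Proof of Theorem 2:** Fix $r$ and condition on $\mathcal G_r$. The losses of the observations outside $I_r$ are then fixed convex functions of $\beta$, which we absorb into $R$. The full-sample fit becomes a rule applied to the $n_r=|I_r|$ independent observations in $I_r$.

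Let $A$ be the exceedance set of the full-sample fit, and put

$$D_r=\sum_{t\in I_r}\Big\{g(Z_t)I(Z_t\in A)-\int_Ag\,dP_t\Big\},\qquad v_r=\sum_{t\in I_r}\int\frac{dP_t}{d\mu_r}\,dP_t .$$

By Lemmas A.1 and A.2 and the Cauchy–Schwarz inequality,

$$E(e^{\lambda D_r}\mid\mathcal G_r)\le\exp\{\psi(n_r,v_r)/2+2n_r\lambda^2\},\qquad|\lambda|\le1/2 .$$

Put $B_r=\log(2M_T)+\psi(n_r,v_r)/2$. Summing over the list and both signs, and applying Jensen's inequality, gives

$$E\Big(\max_{\mathcal M_T}|D_r|\,\Big|\,\mathcal G_r\Big)\le B_r/\lambda+2n_r\lambda,\qquad0<\lambda\le1/2 .$$

If $B_r\le n_r/2$, the choice $\lambda=\sqrt{B_r/(2n_r)}$ gives the bound $\sqrt{8n_rB_r}$. Otherwise the same bound follows from $|D_r|\le2n_r$.

The function $\psi$ is jointly concave and homogeneous of degree one, and hence superadditive. Since $\sum_rEv_r=m$, Jensen's and the Cauchy–Schwarz inequalities yield

$$\sum_rE\max_{\mathcal M_T}|D_r|\le2\big[T\{\psi(T,m)+2d\log(2M_T)\}\big]^{1/2}.$$

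The theorem follows from the identity

$$\Delta_T=\frac1T\sum_rD_r+\int_Ag\,d(\bar P-P).\qquad\square$$

**Proof of Corollary 2:** Take the odd and the even dates as classes. Let $\mathcal G_r$ be generated by $(W_s,Z_s)$ for all integers $s$ of the other parity. Then (A.5) holds, and $P_t$ is the law of $Z_t$ given $(W_{t-1},W_{t+1})$.

Let $P$ be the stationary law of $Z_t$, and let $p_t=dP_t/dP$. Then $Ep_t(z)=1$ for $P$-almost every $z$. The data processing inequality gives $E\int(p_t-1)^2dP\le\chi$.

By the Markov property, the correlation of $p_t(z)$ and $p_{t+2j}(z)$ is at most $\rho^{2j-2}$ for $j\ge1$. The class average $\bar p_r=n_r^{-1}\sum_{t\in I_r}p_t$ therefore satisfies

$$E\int(\bar p_r-1)^2dP\le\frac{\chi}{n_r}\Big(1+\frac2{1-\rho^2}\Big)\le\frac{3\kappa}{n_r}. \tag{5.6}$$

With sums over $I_r$ and the convention $0/0=0$,

$$v_r=\int\frac{\sum_tp_t^2}{\sum_tp_t}\,dP . \tag{5.7}$$

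Where $\bar p_r\ge1/2$, the integrand is at most $2n_r^{-1}\sum_tp_t^2$. Elsewhere it is at most $n_r\bar p_r\le2n_r(\bar p_r-1)^2$. Thus $Ev_r\le2(1+\chi)+6\kappa\le8\kappa$, and $m\le16\kappa$.

Inequality (5.6) also gives $E\|\bar P-P\|_1\le\sqrt{6\kappa/T}$. Since $\psi(T,\cdot)$ is increasing, we have $\psi(T,m)\le16\kappa\log(eT)$ for $T\ge2$. Substituting in (3.2) and using $8+\sqrt6<11$ proves (3.3). $\square$

**Proof of Theorem 3:** The complement of the diagonal is a countable union of rectangles with disjoint sides. We may therefore assume that $G\subset\mathcal X_1\times\mathcal X_2$, where $\mathcal X_1\cap\mathcal X_2=\emptyset$.

If $x$ is an atom of $P_X$, the section of $G$ at $x$ is $P_X$-null, so $X_k$ almost surely avoids it. We may thus also assume that $\mathcal X_1$ contains no atoms. Put $s=P\{(X_0,X_k)\in G\}>0$.

For each $T$, approximate $G$ by a finite union of rectangles, with respect to the sum of $P_X\otimes P_X$ and the law of $(X_0,X_k)$. After subdividing, we obtain

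$$G_T=\bigcup_{c=1}^qC_c\times C_c',\qquad(P_X\otimes P_X)(G_T)\le T^{-2},\qquad P\{(X_0,X_k)\in G_T\}\ge s/2 .$$

Here the sets $C_c\subset\mathcal X_1$ are disjoint, each has probability at most $T^{-2}$, and $C_c'\subset\mathcal X_2$.

Choose $B>0$ with $P(|Y_0|\ge B)\le T^{-2}$. Use the penalty $\lambda\|\beta\|^2$ and the forecast

$$\nu(x)=\begin{cases}H(\beta_c-1),&x\in C_c,\\[2pt] B\big\{4\sum_c\beta_cI(x\in C_c')-2\big\},&x\notin\bigcup_cC_c,\end{cases}$$

where $\lambda$ and $H\ge2B$ will be chosen below.

Call $c$ *occupied* if some $X_t$, $1\le t\le T$, lies in $C_c$, and let $\beta_c^\circ$ be the indicator of this event. Work on the event $\max_{t\le T}|Y_t|<B$, which has probability at least $1-1/T$.

At $\beta^\circ$ the total loss is at most $K=TB^2(4q+3)^2$, which depends on neither $\lambda$ nor $H$. The minimum of (2.1) is therefore at most $K+\lambda\|\beta^\circ\|^2\le K+\lambda q$. For an occupied $c$, the loss of one observation in $C_c$ gives

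$$|\widehat\beta_c-1|\le\epsilon_H:=\frac1H\Big[B+\Big\{\frac{K+\lambda q}{\min(\theta,1-\theta)}\Big\}^{1/2}\Big].$$

Comparing the penalties, and using $1-x^2\le2(1-x)$, gives

$$\sum_{c\ \text{unoccupied}}\widehat\beta_c^{\,2}\le K/\lambda+2q\epsilon_H .$$

Choose first $\lambda$ and then $H$ so large that these bounds imply $\sum_c|\widehat\beta_c-\beta_c^\circ|\le1/4$. Both choices are nonrandom.

The forecast is now at least $B$ on every $C_c'$ with $c$ occupied. Each date $t\in\{k+1,\ldots,T\}$ with $(X_{t-k},X_t)\in G_T$ is therefore an exceedance. Hence $\liminf E\tau_{in}\ge s/2$.

Outside the union of $C_c\cup C_c'$ over occupied $c$, the forecast is at most $-B$. The expected $P_X$-measure of that union is at most

$$\sum_cTP_X(C_c)\{P_X(C_c)+P_X(C_c')\}\le2/T .$$

Thus $E\tau_{out}\le3/T+T^{-2}$. $\square$

**Proof of Corollary 3:** If absolute continuity fails, some product-null set has positive probability under $(X_0,X_1)$. Removing the diagonal does not change that probability, so Theorem 3 applies.

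Conversely, suppose that the chain has a transition density $p(x,x')$ with respect to $P_X$. Use the classes and $\sigma$-fields from the proof of Corollary 2, with $W_t=X_t$. Given its neighbors, $X_t$ has a density proportional to $p(X_{t-1},\cdot)\,p(\cdot,X_{t+1})$. Hence $p_t=dP_t/dP$ exists.

The $p_t$ form a stationary ergodic sequence in the separable space $L^1(P)$, with norm one and mean equal to the constant function $1$. The ergodic theorem for Banach-valued variables gives $E\|\bar P-P\|_1\to0$.

For $K>0$, split each term of the numerator in (5.7) according to whether $p_t\le K$. This gives

$$m\le2K+T\,E\int p_0\,I(p_0>K)\,dP .$$

Letting first $T$ and then $K$ tend to infinity shows that $m/T\to0$. The right-hand side of (3.2), with $M_T=1$, therefore tends to zero. It does not depend on the rule, which proves the corollary. $\square$
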